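# The Cost of Preventing Unraveling in Near-Critical Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anchored user stays in a social network no matter how many friends leave. We determine, up to constant factors, what optimally placed anchors can achieve in an Erdős–Rényi graph on the verge of collapse. Fix $k\ge3$, and let the mean degree be a small fixed distance $\delta$ below the $k$-core threshold. With high probability, the least budget that prevents collapse is $\Theta\big(n\delta^{3/2}/\sqrt{\log(1/\delta)}\big)$. Below a constant multiple of this budget, $b$ anchors retain at most $3b$ other users. Above another constant multiple, a small budget $\beta n$ retains $\big(\alpha_k+\Theta(\beta^{1/3}\log^{1/6}(1/\beta))\big)n$ users, where $\alpha_k n$ is the size of the $k$-core at its birth. The second formula also holds at and slightly above the threshold. A randomized polynomial-time algorithm attains these orders. The cost of preventing collapse has the same order when the budget buys edges instead of anchors.

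**Keywords:** user engagement • the maximum anchored $k$-core problem • random graphs • phase transitions

## 1. Introduction

A social network can collapse after a small change. If users stay only while at least $k$ of their friends stay, then each departure may cause further departures, and only the $k$-core survives. Bhawalkar et al. (2015) proposed resisting this process by paying $b$ users, called anchors, to stay unconditionally. For $k\ge3$, they proved that the resulting maximum anchored $k$-core problem is NP-hard to approximate within $n^{1-\epsilon}$. Kroger et al. (2024) nevertheless solved instances with millions of vertices by integer programming.

These results leave open the question that motivates the model: *when a large network is about to unravel, how large a budget does it take to stop it?* We answer this question for the random graph $G(n,c/n)$, the standard model of sudden collapse. Put

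$$Q(\lambda)=\Pr[\mathrm{Po}(\lambda)\ge k-1],\qquad c_k=\min_{\lambda>0}\frac{\lambda}{Q(\lambda)},\qquad \alpha_k=\Pr[\mathrm{Po}(\lambda_*)\ge k],$$

where $\lambda_*$ attains the minimum. With high probability (whp), the $k$-core is empty for $c<c_k$ and has more than $\alpha_kn$ vertices for $c>c_k$ (Pittel et al. 1996). For example, $c_3\approx3.35$ and $\alpha_3\approx0.27$.

### Our Contributions

Let $\mathrm{OPT}(b)$ be the largest number of unanchored users that $b$ anchors can retain. Define

$$\beta_*(\delta)=\frac{|\delta|^{3/2}}{\sqrt{\log(1/|\delta|)}},\qquad \beta_*(0)=0,\qquad g(\beta)=\beta^{1/3}\log^{1/6}(1/\beta).$$

**Theorem 1.** *For every $k\ge3$, there are constants $\varepsilon,\kappa_1,\kappa_2>0$ with the following property. Fix $|\delta|\le\varepsilon$ and $0<\beta\le\varepsilon$. Let $G=G(n,(c_k-\delta)/n)$ and $b=\lfloor\beta n\rfloor$. Then whp as $n\to\infty$:*

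*(i) If $\delta>0$ and $\beta\le\kappa_1\beta_*(\delta)$, then $\mathrm{OPT}(b)\le3b$.*

*(ii) If $\beta\ge\kappa_2\beta_*(\delta)$, then*
$$\big(\alpha_k+\kappa_1g(\beta)\big)n\ \le\ \mathrm{OPT}(b)\ \le\ \big(\alpha_k+\kappa_2g(\beta)\big)n,$$
*and a randomized polynomial-time algorithm finds a solution that meets the lower estimate.*

Thus the critical budget is not a pure power of $\delta$. The logarithm has the following source. Near the threshold, unraveling lasts for about $t=\delta^{-1/2}$ rounds and is carried by about $n/t^3$ long cascades. One anchor per cascade stops it. An anchor placed earlier can serve two cascades, and this pairing can be repeated about $\log_4\log t$ times, which saves a factor $\sqrt{\log t}$. Our lower bound shows that no other way of coordinating anchors saves more than a further constant factor.

Section 2 reviews earlier work, and Section 3 collects definitions and basic estimates. Section 4 gives the algorithm. Section 5 proves the matching lower bound on the budget. Section 6 derives Theorem 1 and treats edge addition. Section 7 concludes.

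## 2. Literature Review

Bhawalkar et al. (2015) solved the anchored $k$-core problem for $k=2$ and for bounded treewidth. Chitnis et al. (2013) proved hardness on planar graphs. Zhang et al. (2017) and Laishram et al. (2020) designed heuristics; the former already organize the search by peeling rounds, as we do. Kroger et al. (2024) gave a reduced integer program and studied its facets. They list edge addition, considered by Chitnis and Talmon (2018) and Zhou et al. (2019), as a direction for further work.

The closest work on random graphs concerns *randomly* placed anchors. Ma et al. (2022) analyze them by mean-field equations, as a benchmark for optimal placement; see also Baxter et al. (2011). Their fixed-point equation, $\lambda=c(\beta+(1-\beta)Q(\lambda))$, gives a critical budget of order $\delta n$ and, at the threshold, a gain of order $\sqrt\beta\,n$. Theorem 1 shows that optimization changes both exponents. Schmidt et al. (2018) study the opposite task of destroying a core. We know of no earlier determination of the optimal anchoring budget near the threshold.

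Several of our tools come from elsewhere. Goltsev et al. (2006) explained the critical cascades through clusters of degree-$k$ vertices. Gao and Molloy (2015) and Gao (2015) analyzed the slowdown of peeling on the time scale $|\delta|^{-1/2}$. Our messages are those of Warning Propagation, applied to cores by Coja-Oghlan et al. (2015). Counting matchings of labeled half-edges follows Bordenave and Caputo (2015). Counting sparse subgraphs through their branch vertices is classical (Janson et al. 1993).

## 3. Preliminaries

**Definition 1 (Anchored $k$-Core; Bhawalkar et al. 2015).** A pair $(C,A)$ of disjoint vertex sets is an *anchored $k$-core* if each vertex of $C$ has at least $k$ neighbors in $C\cup A$. The value $\mathrm{OPT}(b)$ is the maximum of $|C|$ subject to $|A|\le b$.

Throughout, $k\ge3$, $c=c_k-\delta$, and $|\delta|$ is sufficiently small. Constants in $O,\Omega,\Theta$ depend only on $k$. Densities and time horizons are fixed as $n\to\infty$.

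We work with the Poisson multigraph, which has $\mathrm{Po}(cn/2)$ edges with independent uniform ends. It is simple with probability bounded away from zero. Conditioned on simplicity, it is $G(n,c/(n+c))$, which is within total variation distance $o(1)$ of $G(n,c/n)$. So whp statements transfer. We number the half-edges at each vertex at random. Given the degrees, the edges then form a uniform perfect matching of the half-edges.

**Definition 2 (Rounds and Messages).** Let $G_0=G$, and obtain $G_s$ by deleting all vertices of degree less than $k$ from $G_{s-1}$. The *round* $r(v)$ is the first $s$ with $v\notin G_s$, or $\infty$ if there is none. Each edge $uv$ carries two *messages*, $u\to v$ and $v\to u$. The *children* of $u\to v$ are the messages into $u$ on the other edges. The *time* $\tau(e)\in\{1,2,\dots,\infty\}$ of a message is defined as follows: for $s\ge1$, we have $\tau(e)>s$ if and only if at least $k-1$ children of $e$ have time at least $s$.

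Equivalently, $\tau(e)$ is one plus the $(k-1)$th largest time of a child, where missing children have time zero.

**Lemma 1.** *For $s\ge1$, a vertex belongs to $G_s$ if and only if it receives at least $k$ messages of time at least $s$. Moreover, $\tau(u\to v)\ge r(u)$, with equality if $r(u)\le r(v)$.*

**Proof of Lemma 1.** The first claim is clear for $s=1$. Assume it for $s$. Then every message leaving a vertex of $G_s$ has time greater than $s$. This gives one direction for $s+1$, and also the inequality. Conversely, suppose $v$ receives $k$ messages of time greater than $s$. Then $v\in G_s$. Each sender receives $k$ messages of time at least $s$, counting the one from $v$. So all the senders lie in $G_s$, and $v\in G_{s+1}$. Finally, if $r(u)=s\le r(v)$ and $\tau(u\to v)>s$, then $u$ receives $k$ messages of time at least $s$, a contradiction. □

We use the standard local limit theorem (van der Hofstad 2024). The proportion of vertices or messages with a given neighborhood of bounded radius converges in probability to its value on the Poisson$(c)$ Galton–Watson tree. On this tree, the two sides of an edge are independent. Define

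$$\lambda_0=c,\qquad\lambda_{s+1}=cQ(\lambda_s),\qquad\mu_s=(\lambda_{s-1}-\lambda_s)/c,\qquad x_s=\lambda_s-\lambda_*.$$

A message on the tree has time $s$ with probability $\mu_s$. It has $\mathrm{Po}(\lambda_s)$ children of time greater than $s$. The function $Q$ is strictly convex on $[0,k-2]$ and strictly concave afterward. Hence

$$Q'(\lambda)=\frac{e^{-\lambda}\lambda^{k-2}}{(k-2)!},\qquad\lambda_*>k-2,\qquad c_kQ'(\lambda_*)=1,\qquad Q''(\lambda_*)<0.$$

Fix a small constant $\gamma<1$ such that whp

$$\text{every set of } j\le2\gamma n\text{ vertices spans at most }9j/8\text{ edges.}\tag{1}$$

The usual union bound, $\sum_{j\le2\gamma n}\big(O(1)(j/n)^{1/8}\big)^j=o(1)$, provides such a constant.

**Lemma 2.** *There is a constant $\theta>0$ for which the following hold.*

*(a) If $1\le s\le\theta|\delta|^{-1/2}$, then $x_s=\Theta(1/s)$, $\mu_s=\Theta(1/s^2)$, and $cQ'(\lambda_s)\le1$.*

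*(b) For $\delta>0$, let $T_*$ be the first $s$ with $\lambda_s\le\gamma$. Then $T_*=\Theta(\delta^{-1/2})$. If $s\le T_*$ and $x_s<0$, then $T_*-s=O(1/|x_s|)$.*

*(c) For $\delta\le0$, put $T_*=\theta|\delta|^{-1/2}$, possibly infinite. For either sign of $\delta$ and $1\le s\le T\le T_*$,*
$$x_{s-1}\le O(1/s),\qquad\mu_s=\Omega(T^{-2}),\qquad\mu_s=O(s^{-2}+x_{s-1}^2).$$
*If also $s\ge2$, then $\mu_{s-1}=O(\mu_s)$.*

**Proof of Lemma 2.** On $[\gamma,c]$, the function $\lambda-c_kQ(\lambda)$ is nonnegative, and its only zero is a double zero at $\lambda_*$. So, as long as $\lambda_s\ge\gamma$,

$$c\mu_{s+1}=x_s-x_{s+1}=\Theta(x_s^2)+\delta Q(\lambda_s).$$

On the same interval, $Q'=\Theta(1)$. This gives $\mu_{s-1}=O(\mu_s)$, and also $x_{s+1}\ge\Omega(x_s)-O(|\delta|)$ when $x_s>0$.

The sequence therefore spends $O(1)$ steps with $|x_s|=\Omega(1)$. While $|x_s|$ is small but exceeds a large multiple of $\sqrt{|\delta|}$, the reciprocal $1/x_s$ increases by $\Theta(1)$ per step. If $\delta>0$ and $|x_s|=O(\sqrt\delta)$, then $x_s$ decreases by $\Theta(\delta)$ per step. Summing these increments proves the estimates for $x_s$, $\mu_s$, and $T_*$. In the range of (a), we have $cQ'(\lambda_s)\le(1+O(|\delta|))(1-\Omega(x_s))\le1$. □

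## 4. Pairing Algorithm

**Proposition 1.** *Let $t$ be a sufficiently large integer with $2t\le\theta|\delta|^{-1/2}$. A randomized polynomial-time algorithm finds whp an anchored $k$-core $(C,A)$ with*
$$V(G_{2t})\subseteq C\qquad\text{and}\qquad|A|=O\!\left(\frac{n}{t^3\sqrt{\log t}}\right).$$

We first reduce the task to hitting $O(n/t^3)$ sets and then pair these sets repeatedly. All ties are broken by the numbering of the half-edges.

### 4.1. Reduction to a Hitting Problem

**Definition 3 (Gates, Arcs, and Cones).** Start with $F=V(G_t)$. For $s=t,t-1,\dots,1$, add to $F$ every vertex of round $s$ that has $k-1$ edges to vertices of $F$ with later rounds. The added vertices are *gates*.

An edge $uv$ with $v\in F$, $r(u)<r(v)$, and $r(u)\le t$ is an *arc* of *type* $r(u)$ with *lower end* $u$. Its half-edges at $u$ and $v$ are its *tail* and *head*, and they have the same type. The *cone* of a head contains the head itself. If the lower end of its arc is a gate, it also contains the cones of all heads at that gate.

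A vertex of round $s\in(t,2t]$ has at least $k$ edges to rounds at least $s-1$, and at most $k-1$ edges to rounds at least $s$. It selects one edge to round $s-1$ as its *parent edge*. Call the vertex *regular* if it has $k-1$ edges to later rounds. An irregular vertex also selects $k$ *extra edges* to rounds at least $s-1$.

Start a walk at every vertex of round $2t$, and along every extra edge that does not lead into $G_{2t}$. Continue along parent edges until the walk enters round $t$. The head of its last edge is an *initial demand*.

**Lemma 3.** *(a) Suppose a set of heads meets the cone of every initial demand, and let $A$ be the set of their lower ends. Then there is an anchored $k$-core $(C,A)$ with $V(G_{2t})\subseteq C$.*

*(b) Whp, there are $O(n/t^3)$ initial demands.*

**Proof of Lemma 3.** (a) Let $S$ consist of $A$, $V(G_{2t})$, and all vertices reachable from $A$ by paths of strictly increasing rounds that stay in $F$ after their first vertex. By assumption, the lower end of every initial demand is reachable. Hence so is every vertex on the walks.

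A gate or regular vertex in $S\setminus A$ has one earlier neighbor and $k-1$ later neighbors in $S$. All extra edges of an irregular vertex lead into $S$. A vertex of $G_{2t}$ has $k$ neighbors in $V(G_{2t-1})\subseteq S$. Thus $C=S\setminus A$ works.

(b) By Lemma 1, an irregular vertex of round $s$ receives two messages with times in $\{s-1,s\}$. This has probability $O(t^{-4})$ for each $s$. So there are $O(n/t^3)$ irregular vertices, and each accounts for at most $k+1$ demands.

For walks through regular vertices only, call a message *$s$-long* if it has exactly $k-1$ children of time at least $s$ and, when $s<2t$, one of them is $(s+1)$-long. An $(s+1)$-long message automatically has time at least $s$. The last edge of such a walk carries a $(t+1)$-long message in one direction and a message of time $t$ in the other.

Let $\zeta_s/c$ be the probability of being $s$-long. With $\lambda=\lambda_{s-1}$,

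$$\zeta_s=ce^{-\lambda}\,\frac{\lambda^{k-1}-(\lambda-\zeta_{s+1})^{k-1}}{(k-1)!}\le cQ'(\lambda)\left(\zeta_{s+1}-\frac{\zeta_{s+1}^2}{2\lambda}\right)\le\zeta_{s+1}-\frac{\zeta_{s+1}^2}{2c}.$$

Therefore $\zeta_{t+1}=O(1/t)$. The number of such edges is $n\mu_t\zeta_{t+1}+o(n)=O(n/t^3)$. □

### 4.2. Growth of Cones

**Lemma 4.** *Let $K\ge4$, $a\ge1$, and $16K^2a\le s\le t$. Whp, all but an $O(1/K)$ fraction of the heads of type $s$ have $\Omega(s^2/(K^4a^2))$ heads of type $a$ in their cones.*

**Proof of Lemma 4.** We first claim that

$$r(u)\le t\ \text{ and }\ \tau(v\to u)>2t-r(u)\quad\Longrightarrow\quad v\in F\ \text{ and }\ r(v)>r(u).\tag{2}$$

Lemma 1 gives $r(v)>r(u)$. If $r(v)\le t$, then $k-1$ children of $v\to u$ have time greater than $2t-r(v)$. So $v$ is a gate by downward induction on the round.

Call a message *solid* if its time exceeds $2t$. A message of time at most $t$ *passes* if it has exactly $k-2$ solid children. Its other children are then its *inputs*, and they have smaller times. By (2), if the message from tail to head on an arc passes, then the lower end is a gate and the inputs lie on arcs.

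On the limiting tree, whether $uv$ is an arc of type $s$ with lower end $u$ depends on the side of $u$ only through $\tau(u\to v)$. It therefore suffices to count the iterated inputs of time $a$ of a message conditioned to have time $s$.

*An unconditioned message.* Put $z=\lfloor s/K^2\rfloor\ge16a$. For a message of time at most $z$, let $Y$ count its iterated inputs of time $a$ at depths in $[z/4,z/2]$. For other messages, put $Y=0$.

To bound $\mathbb EY$ from below, count chains that end at a message of time $a$ and in which every other member has, off the chain, exactly $k-2$ solid children and no other child of time above $z/2$. Each step contributes the factor

$$\frac{c\lambda_{2t}^{k-2}e^{-\lambda_{\lfloor z/2\rfloor}}}{(k-2)!}\ge e^{-O(1/z)}.$$

Hence $\mathbb EY=\Omega(z\mu_a)$.

In an arbitrary chain of inputs, each step contributes at most $cQ'(\lambda_{2t})\le1$. Chains to two distinct messages of time $a$ split at a common ancestor, which contributes at most $c^2$. Summing over the three path lengths gives

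$$\mathbb EY^2=O(z\mu_a+z^3\mu_a^2)=O(z^3\mu_a^2).$$

Also, $\Pr[Y>0]\le\Pr[z/4<\tau\le z]=O(1/z)$. So for a suitable $y_0=\Omega(z^2\mu_a)$, values below $y_0$ contribute at most half of $\mathbb EY$. The Cauchy–Schwarz inequality now gives

$$\Pr[Y\ge y_0]=\Omega(1/z).\tag{3}$$

*A message of time $s$.* We have $\mu_s\le c\mu_{s-1}Q'(\lambda_*)$. Conditioned on having time $s$, a message therefore passes and has exactly one input of time $s-1$ with probability

$$\frac{c\mu_{s-1}\lambda_{2t}^{k-2}e^{-\lambda_{s-2}}}{(k-2)!\,\mu_s}\ge e^{-x_{s-2}}=1-O(1/s).$$

On this event, that input is distributed as a message conditioned to have time $s-1$. The other inputs form an independent Poisson family restricted to times at most $s-2$.

Repeat this step $\lfloor s/K\rfloor$ times. The failure probability is $O(1/K)$. Given success, (3) shows that the number of inputs off the chain with $Y\ge y_0$ is Poisson with mean $\Omega(K)$. It is zero with probability $O(1/K)$. Since $y_0=\Omega(s^2/(K^4a^2))$, the lemma follows from the local limit theorem. □

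### 4.3. Repeated Pairing

Let $B$ be a large constant, and set

$$K_i=B4^i,\qquad\eta_0=1,\qquad\eta_{i+1}=\eta_i^4/K_i^{11},\qquad t_i=\lfloor\eta_it\rfloor.$$

Let $I$ be the last index with $\eta_I\ge t^{-1/2}$. Once $B$ is fixed, $\log(1/\eta_i)=\Theta(4^i)$ for $i\ge1$. Hence $2^I=\Theta(\sqrt{\log t})$.

**Algorithm 1 (Pairing).**

1. Start with the initial demands.
2. For $i=0,\dots,I-1$, perform the following stage.
   - Declare all current demands *unpaired*.
   - For $a=2t_{i+1},2t_{i+1}-1,\dots,t_{i+1}$: while the cones of two unpaired demands share a head of type $a$, replace both demands by that head. The new demand takes no further part in this stage.
3. Anchor the lower ends of the remaining demands.

**Proof of Proposition 1.** The algorithm runs in polynomial time. The cone of every initial demand always contains a current demand, so Lemma 3(a) gives feasibility. It remains to count the demands. By Lemma 3(b), fix a bound $N_0=\Theta(n/t^3)$ on their initial number. At most $2N_0$ demands ever exist.

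*Exposure.* Condition on the degrees, the rounds, $F$, all edges that are not arcs, and the sets of tails and heads of each type. This determines the initial demands. Rematching tails to heads of the same type preserves the rounds, by induction on the peeling. It preserves $F$, by downward induction. So the matchings $\pi_s$ between tails and heads of type $s$ are independent and uniform.

Expose them in the order $\pi_t,\pi_{t-1},\dots$. The type-$a$ members of all cones, and the pairings made at level $a$, are known before $\pi_a$ is exposed.

Fix a stage $i$, and write

$$h=t_{i+1},\qquad y=\lceil4^{-i}N_0\rceil,\qquad m=\lceil K_i(t/h)^{3/2}\rceil.$$

We show that whp fewer than $2y$ demands remain unpaired at its end. The number of levels does not depend on $n$, so we may intersect whp events over all levels.

*Most demands have large cones.* Let $h<a\le2h$. Call a demand of this stage *poor* if its cone has fewer than $m$ heads of type $a$. Its own type is some $s\ge t_i$. For large $B$, the definition of $\eta_{i+1}$ gives $s\ge16K_i^2a$ and

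$$\frac{s^2}{K_i^4a^2m}=\Omega\!\left(\frac{\eta_i^2}{K_i^5\eta_{i+1}^{1/2}}\right)=\Omega(K_i^{1/2}).$$

By Lemma 4, only an $O(1/K_i)$ fraction of the tails of type $s$ would make a demand poor. This set of tails depends only on matchings of types below $s$. The set of demands of type $s$ depends only on matchings of types above $s$. Hypergeometric concentration for $\pi_s$, summed over $s$, shows that whp there are $O(N_0/K_i)$ poor demands. This is at most $y$ for large $B$.

*Large cones meet.* Suppose that $2y$ demands are still unpaired after level $a$. Select $y$ of them that are not poor, and $m$ heads of type $a$ from each cone. These heads are all distinct, because otherwise another pairing would have been made.

There are $\Theta(n/a^2)$ tails of type $a$ and $\Theta(n/a^2)$ gates of round $a$. The upper bounds follow from $\mu_a=O(a^{-2})$. For the lower bounds, (2) shows that a vertex of degree $k$ receiving $k-1$ solid messages and one message of time $a-1$ is such a gate.

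Designate two tails at each of these gates. Join two selected demands if $\pi_a$ matches a selected head of each to the two designated tails of one gate. A given pair is joined with probability $p=\Theta(m^2a^2/n)$. Two given pairs with a common demand are both joined with probability at most $(1+o(1))p^2$. Moreover, $yp=O(B^24^i/h)$, which is small for large $t$.

The matching number of this auxiliary graph is at least its number of edges minus its number of pairs of adjacent edges. Its expectation is therefore $\Omega(y^2p)$, which is linear in $n$. A transposition in $\pi_a$ changes it by $O(1)$. By Azuma's inequality, it is $\Omega(y^2p)$ whp.

Every gate of round $a$ has a head of type $a-1$, so joined demands share such a head. At level $a-1$, the algorithm pairs along a maximal matching. It therefore makes $\Omega(y^2p)$ pairings.

If $2y$ demands stayed unpaired through the whole stage, the total number of pairings would be

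$$\Omega(y^2m^2h^3/n)=\Omega(B^2N_0).$$

This is impossible for large $B$.

Consequently, the number $N_i$ of demands after $i$ stages satisfies $N_{i+1}\le N_i/2+\lceil4^{-i}N_0\rceil$. Hence $N_I=O(2^{-I}N_0)=O(n/(t^3\sqrt{\log t}))$. □

## 5. Lower Bound on the Budget

**Proposition 2.** *There is a constant $\kappa_0>0$ with the following property. Let $T\le T_*$ be a sufficiently large integer. Whp, every anchored $k$-core $(C,A)$ with*
$$|A|\le\frac{\kappa_0n}{T^3\sqrt{\log T}}$$
*satisfies $|C\setminus V(G_{T+1})|<3n/T$.*

We first prove an inequality that holds whp for all subgraphs of a certain kind. We then show that a cheap solution would produce a subgraph violating it.

Let $w\ge1$ be a constant to be chosen, and put

$$N=\lfloor2^{-w}n/T^3\rfloor,\qquad L=\lceil\log_2T\rceil.$$

**Implicit constants in this section do not depend on $w$.** We work on the event that $G$ is simple. Independently of $G$, attach an auxiliary loop to each vertex with probability $NT/n$, independently across vertices. These loops carry no messages and do not affect the peeling. In a subgraph, a loop adds two to the degree.

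For $1\le t\le T$, the *$t$-label* of a message is its time if that is at most $t$, and $\infty$ otherwise. When $t$ is fixed, we say *label* and put $\mu_\infty=\lambda_t/c$. Each half-edge has an out-label and an in-label. Whp, $G$ is *typical*: for every $t\le T$, the number of half-edges with out-label $a$ and in-label $a'$ is $cn\mu_a\mu_{a'}+o(n)$, for a fixed choice of the error term.

### 5.1. Frames

Let $J$ be a subgraph of minimum degree at least two, possibly with auxiliary loops. Designate a set of *nodes* that meets every component and contains every vertex that has a loop or degree at least three. The edges split into *threads*: paths or cycles that begin and end at nodes and contain no other node. The *side labels* of a vertex are the labels of the messages it receives on edges outside $J$.

**Definition 4 (Frame).** The subgraph $J$, with its nodes, is a *$t$-frame* if

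i. it has at most $4N$ threads;

ii. every edge other than a loop has a finite label in at least one direction; and

iii. every vertex that is not a node has at least $k-2$ side labels in $\{t,\infty\}$, and at most $k-2$ side labels equal to $\infty$.

By (iii), consecutive messages $e,e'$ in one direction along a thread satisfy $\tau(e')\ge1+\min(t,\tau(e))$. Thus

$$\text{labels along a thread increase strictly until they reach }\infty\text{, and then stay there.}\tag{4}$$

In particular, a thread has length at most $2t$. It uses each finite label at most twice, and at most one of its edges has two equal labels.

Let $\Pr_0$ be the law under which each vertex independently receives $\mathrm{Po}(c)$ independent side labels with distribution $\mu$. A frame can have order $NT$ vertices. The next lemma shows that treating its side labels as independent costs only a factor $e^{O(N)}$.

**Lemma 5.** *Fix $t$ and a candidate frame $J$ on a subset of the vertices, with $j$ ordinary edges and $j_0$ loops. For every event $\mathcal E$ concerning its side labels,*
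$$\Pr[G\text{ is simple and typical},\ J\text{ is a }t\text{-frame},\ \mathcal E]\le e^{O(N)}\Big(\frac cn\Big)^{j}\Big(\frac{NT}n\Big)^{j_0}\Pr\nolimits_0[\mathcal E].$$

**Proof of Lemma 5.** Extract the factors $(c/n)^j$ and $(NT/n)^{j_0}$ for the presence of $J$. It remains to bound the probability of the other conditions in $G'+J$, where $G'$ is a fresh Poisson multigraph.

Let $n_{aa'}$ and $j_{aa'}$ count the half-edges of $G'$ and of $J$ with out-label $a$ and in-label $a'$. There are polynomially many possible arrays, so we may fix them. Both are symmetric. Typicality and (4) give

$$n_{aa'}=cn\mu_a\mu_{a'}-j_{aa'}+o(n),\qquad\sum_{a<a'}j_{aa'}=j-O(N),\qquad\sum_{a'}j_{aa'}\le8N\quad(a\le t).\tag{5}$$

Put $\phi_{aa'}=\max\{0,\,1-n_{aa'}/(cn\mu_a\mu_{a'})\}$ for $a<a'$, and $\phi_{aa'}=0$ otherwise.

We sum over the degrees $d_v$ of $G'$ and the in-labels of its half-edges. By induction on time, these determine the labels on $J$ and all out-labels. The graph $G'$ has $m'=cn/2-j+o(n)$ edges. A given degree sequence and matching have probability

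$$e^{-cn/2}(c/n)^{m'}\Big/\prod_vd_v!.$$

The number of matchings consistent with the labels is $\prod_{a<a'}n_{aa'}!\,\prod_a(n_{aa}-1)!!$. By Stirling's formula, their total probability is at most

$$e^{j+o(n)}\prod_v\left[\frac{e^{-c}}{d_v!}\prod_{f\text{ at }v}c\,\mu_{\mathrm{in}(f)}\,(1-\phi_f)\right],\tag{6}$$

where $f$ ranges over half-edges of $G'$ and $\phi_f=\phi_{\mathrm{out}(f),\mathrm{in}(f)}$.

Drop the factors $1-\phi_f$ at vertices of $J$. At every other vertex, the out-labels are functions of the in-labels at that vertex. Now sum (6) over all degrees and labels, subject only to $\mathcal E$. The result is

$$e^{j+o(n)}\,\Pr\nolimits_0[\mathcal E]\,Z^{\,n-|V(J)|},\qquad Z=\mathbb E_0\prod_f(1-\phi_f),$$

where the product is over the half-edges at one vertex. We use

$$Z\le1-\mathbb E_0\sum_f\phi_f+\mathbb E_0\sum_{f\ne f'}\phi_f\phi_{f'}.$$

The out-label of a half-edge has law $\mu$ and is independent of its in-label. So by (5), the first expectation is $c\sum\mu_a\mu_{a'}\phi_{aa'}=(j-O(N))/n$.

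For the second, let $\xi$ be the $(k-2)$th largest in-label on half-edges other than $f,f'$. Suppose $\phi_f\phi_{f'}>0$ and $\mathrm{in}(f)\ge\mathrm{in}(f')$. Then

$$\mathrm{in}(f')>\mathrm{out}(f')>\min(\xi,\mathrm{in}(f)).$$

So both in-labels exceed $\xi$, and both out-labels equal $\xi+1$. Lemma 2(c) gives $\Pr_0[\xi+1=a]=O(\mu_a)$. The second expectation is therefore

$$O\Big(\sum_{a\le t}\mu_a\Big(\sum_{a'}\mu_{a'}\phi_{aa'}\Big)^2\Big)=O\Big(\sum_{a\le t}\frac{N^2}{n^2\mu_a}\Big)=O\Big(\frac{N^2T^3}{n^2}\Big)=O\Big(\frac Nn\Big).$$

Finally, $j|V(J)|/n=O(N^2T^2/n)=O(N)$. Thus $Z^{n-|V(J)|}\le e^{-j+O(N)}$, which cancels the factor $e^j$. □

### 5.2. An Inequality for All Frames

For fixed $t$, put

$$\rho=\max(0,\lambda_*-\lambda_{t-1}),\qquad R=\min(T,\lambda_*/\rho),\qquad\mathrm{rk}(s)=\Big\lceil\log_2\frac{T}{\min(s,R)}\Big\rceil,$$

with $R=T$ when $\rho=0$. For $s\ge1$, the function $\mathrm{rk}$ is nonincreasing and takes values in $\{0,\dots,L\}$.

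**Definition 5 (Ranks).** A loop has rank zero. Any other thread of length $\ell$ has rank $\mathrm{rk}(\ell)$. A node of degree two has rank $\mathrm{rk}(s)$, where $s$ is its largest finite side label, or $s=1$ if it has none.

Let $\Phi(J)$ be the total rank of the threads, and $\Psi(J)$ the total rank of the nodes of degree two. Define also

$$D(J)=\sum_v\max(0,\deg_J(v)-3),\qquad\mathrm{ex}(J)=|E(J)|-|V(J)|.$$

We call $\mathrm{ex}(J)$ the *excess* of $J$.

**Lemma 6.** *Whp, for every $t\le T$, every $t$-frame satisfies*
$$\Phi+D\log_2T+w\cdot\mathrm{ex}\ \le\ \Psi+O\Big(N+\sqrt{N(\Phi+\Psi)}\Big).\tag{7}$$

**Proof of Lemma 6.** Fix $t$. Let $\mathcal A_\ell$ be the set of side labelings of the $\ell-1$ interior vertices that can occur on a thread of length $\ell$ in a frame. Put $W_\ell=c^\ell\Pr_0[\mathcal A_\ell]$. We claim that

$$W_\ell=O\big(e^{-\Omega(\ell/R)}\big).\tag{8}$$

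For one vertex, $c$ times the probability of condition (iii) is at most

$$cQ'(\lambda_{t-1})+c^2\mu_t\le1+O(\rho+1/t).$$

If $\rho\le1/t$, this proves (8), because $\ell\le2t\le2R$.

Suppose $\rho>1/t$, so that $\delta>0$. Let $s$ be the first index with $\lambda_s<\lambda_*-\rho/(2\lambda_*)$. Then $s<t$, and Lemma 2(b) gives $t-s=O(1/\rho)$. By (ii) and (4), every interior vertex outside some interval of $2(t-s)+1$ vertices sends a message of time at most $s$ along the thread. Such a vertex has exactly $k-2$ side labels at least $t$, and none in $[s,t)$. Its factor is therefore at most

$$\frac{c\lambda_{t-1}^{k-2}e^{-\lambda_{s-1}}}{(k-2)!}\le\Big(1-\frac\rho{\lambda_*}\Big)^{k-2}e^{\rho/(2\lambda_*)}\le e^{-\rho/(2\lambda_*)}.$$

The exceptional interval lies in one of $O(1+\ell\rho)$ fixed intervals of length $O(1/\rho)$. The vertices in that interval contribute $O(1)$ in total. Hence $W_\ell=O((1+\ell\rho)e^{-\ell\rho/(2\lambda_*)})$, and (8) follows.

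Next, for $1\le s\le\min(t,R+1)$, a side label in $[s,t]$ occurs with probability at most $\lambda_{s-1}-\lambda_t$. This is $O(1/s)$ by Lemma 2(c). Together with (8), this gives

$$\sum_{\ell:\,\mathrm{rk}(\ell)=u}W_\ell=O(T2^{-u}),\qquad\Pr\nolimits_0[\text{a node has rank }u]=O(2^u/T).\tag{9}$$

Give each frame the weight

$$\Big(\frac nN\Big)^{\mathrm{ex}}\prod_{\text{threads}}\frac{2^u}{T(1+u)^2}\prod_{\text{nodes of degree two}}\frac{T2^{-u}}{(1+u)^2},$$

where $u$ is the rank of the thread or node in question.

Consider frames with $\nu$ nodes and $q$ threads, so that $\nu\le q\le4N$ and $\mathrm{ex}=q-\nu$. There are at most $n^\nu/\nu!$ choices of nodes. An ordinary thread of length $\ell$ has at most $\nu^2n^{\ell-1}$ placements, and a loop has at most $\nu$. Apply Lemma 5 and (9), and use $\sum_u(1+u)^{-2}<\infty$. Each thread then contributes $O(N^2/n)$, and each node contributes $O(1)$. The threads are unordered. So the expected total weight, on simple typical graphs, is at most

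$$e^{O(N)}\sum_{\nu,q}\Big(\frac nN\Big)^{q-\nu}\frac{O(n)^\nu}{\nu!}\,\frac{O(N^2/n)^q}{q!}=e^{O(N)}.$$

By Markov's inequality, whp every frame has weight at most $e^{O(N)}$, for all $t\le T$.

Let $\nu_2$ be the number of nodes of degree two. Counting degrees gives $2q=3\nu-\nu_2+D$, that is,

$$\nu_2-q=D-3\,\mathrm{ex}.\tag{10}$$

Take the logarithm of the weight and use $n/N\ge2^wT^3$. We obtain

$$\Phi-\Psi+D\log_2T+w\cdot\mathrm{ex}\le O(N)+2\sum\log_2(1+u).$$

The last sum has at most $8N$ terms, each $O(\sqrt u)$. The Cauchy–Schwarz inequality gives (7). □

### 5.3. From Anchors to Frames

For a graph $H$, let $\mathrm{trim}(H)$ be its 2-core with all components that are cycles removed. An isolated loop counts as a cycle. The excess of $\mathrm{trim}(H)$ is the sum of the positive excesses of the components of $H$. It rises by at most one when an edge is added to $H$.

**Proof of Proposition 2.** Let $\sigma\le1$ be a small constant, and assume $T$ is so large that $\sigma\sqrt L\ge1$. Suppose $G$ has an anchored $k$-core with

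$$|A|\le\sigma N/\sqrt L,\qquad|C\setminus V(G_{T+1})|\ge3n/T.$$

Choose one without looking at the loops. With conditional probability $1-o(1)$, at least $2N$ vertices of $C\setminus V(G_{T+1})$ have loops. We show that this contradicts the conclusion of Lemma 6.

*Step 1: A support graph that grows one edge at a time.* Initially all messages are *live*. Kill the messages of time at most $T$ one by one, in order of time.

Each $v\in C$ maintains a set of *chosen* edges. These lead to $C\cup A$, and their messages into $v$ are dead. If $v$ receives $l$ live messages, it has exactly $\max(0,k-l)$ chosen edges. Because $v$ has $k$ neighbors in $C\cup A$, this can be maintained by choosing at most one new edge per killed message. Let $H$ be the graph of chosen edges. After the last message is killed, add to $H$ the loops on $C\setminus V(G_{T+1})$, one at a time.

At any moment there is a $t\le T$ such that dead messages have time at most $t$ and live messages have time at least $t$. We use the following fact.

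> (∗) If an anchor-free tree of $H$ with root $u$ is attached to the rest of $H$ only by the edge $uv$, then $\tau(u\to v)>t$. In particular, $v$ has not chosen $uv$.

Indeed, by induction from the leaves, $u$ has chosen no edge other than possibly $uv$. So it receives at least $k-1$ live messages on edges other than $uv$.

By (∗), every tree component of $H$ with an edge contains an anchor. By Lemma 1, every vertex of $C\setminus V(G_{T+1})$ eventually chooses an edge. So the final excess of $\mathrm{trim}(H)$ is at least $2N-|A|\ge N$. Stop when this excess first equals $N$. Fix the current $H$ and $t$, and put $J_0=\mathrm{trim}(H)$.

*Step 2: Trimmed subgraphs are frames.* Let $J\subseteq H$ satisfy $J=\mathrm{trim}(J)$. Call a vertex of $J$ *open* if it is an anchor or has chosen an edge outside $J$. Take as nodes the open vertices and the vertices of degree at least three.

Condition (ii) holds because every ordinary edge was chosen. For (iii), let $v$ be a vertex that is not a node. Its chosen edges and its edges with live incoming messages are disjoint sets, of total size at least $k$. So $v$ receives at least $k-2$ live side messages.

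Suppose it received $k-1$ or more. Then both its outgoing messages in $J$ would be live, so neither neighbor would have chosen its edge to $v$. Then $v$ chose both edges, and so receives only $k-2$ live messages, a contradiction. Hence $v$ receives exactly $k-2$ live side messages, which implies (iii).

An open vertex of $J_0$ is an anchor or has chosen an edge into a pendant tree. By (∗), such a tree contains an anchor. So $J_0$ has at most $|A|$ open vertices. By (10), it has at most $3N+|A|\le4N$ threads, and it is a frame. Since $\Psi(J_0)\le|A|L\le\sigma N\sqrt L$ and $N\le\sigma N\sqrt L$, inequality (7) gives

$$\Phi(J_0)=O(\sigma N\sqrt L),\qquad D(J_0)=O(\sigma N/\sqrt L).\tag{11}$$

*Step 3: Repeated deletion.* Let $Y_i$ consist of the vertices of $J_i$ that are open or have degree at least four. Let $d_i$ be their total degree in $J_i$, and put

$$J_{i+1}=\mathrm{trim}(J_i-Y_i).$$

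We claim that $J_{i+1}$ is a frame and that

$$\mathrm{ex}(J_{i+1})\ge\mathrm{ex}(J_i)-d_i,\qquad d_{i+1}\le2d_i,\qquad\Phi(J_{i+1})+\Psi(J_{i+1})\le\Phi(J_i).\tag{12}$$

The first inequality holds because deleting $Y_i$ removes at most $d_i$ edges, and trimming does not reduce the excess.

For the second, note that $J_{i+1}$ has maximum degree at most three. An open vertex of $J_{i+1}$ was not open in $J_i$, so it has lost a chosen edge. It therefore has degree three in $J_i$ and degree two in $J_{i+1}$. After $Y_i$ is deleted, at most $d_i$ edges of $J_i$ join remaining vertices to deleted ones. Removing a leaf, an isolated vertex, or a cycle component does not increase this number. So $J_{i+1}$ has at most $d_i$ open vertices, and $d_{i+1}\le2d_i$.

For the third, observe that all nodes of $J_{i+1}$ are nodes of $J_i$. Each thread of $J_i$ either survives entirely or loses all its edges. Each new thread is a concatenation of surviving ones, and its rank is at most the rank of any of them. In particular, the number of threads does not increase, so $J_{i+1}$ is a frame.

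Now let $v$ be an open vertex of $J_{i+1}$. Its lost chosen edge ends a deleted thread, say of length $\ell$. The message into $v$ on that edge has a finite label, which is at least $\ell$ by (4). So the rank of $v$ is at most the rank of that thread. No deleted thread is used twice in this way, because a thread with both ends in $J_{i+1}$ survives. This proves (12).

*Step 4: The contradiction.* Let $I=\lceil\log_2\sqrt L\rceil$. By (11),

$$d_0\le3|A|+4D(J_0)=O(\sigma N/\sqrt L).$$

Hence $\sum_{i\le I}d_i\le2^{I+1}d_0=O(\sigma N)$. For small $\sigma$, it follows that $\mathrm{ex}(J_i)\ge N/2$ for all $i\le I+1$.

Put $z_i=\sqrt{\Phi(J_i)/N}$. Apply (7) to $J_{i+1}$, add $\Phi(J_{i+1})$ to both sides, and use (12). For a constant $M$ depending only on $k$, this gives

$$2z_{i+1}^2+w/2\le(z_i+M)^2\qquad(0\le i\le I).\tag{13}$$

In particular, $z_{i+1}\le(z_i+M)/\sqrt2$. Since $z_0^2=O(\sqrt L)$ by (11),

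$$z_I\le2^{-I/2}z_0+3M=O(1).$$

Taking $i=I$ in (13) gives $w=O(1)$. This is false for a sufficiently large constant $w$. The proposition follows with $\kappa_0$ a small multiple of $\sigma2^{-w}$. □

## 6. Optimal Engagement and Edge Addition

**Proof of Theorem 1.** (i) Take $T=T_*=\Theta(\delta^{-1/2})$. For small $\kappa_1$, Proposition 2 applies to every anchored $k$-core with $|A|\le b$. There are at most $\gamma n+o(n)$ messages of time greater than $T$, so Lemma 1 gives $|V(G_{T+1})|\le\gamma n$. For small $\varepsilon$,

$$|C\cup A|\le\gamma n+3n/T+b\le2\gamma n.$$

The set $C\cup A$ spans at least $3|C|/2$ edges. By (1), $3|C|/2\le9(|C|+b)/8$, and thus $|C|\le3b$.

(ii) By Lemmas 1 and 2(a), for $2\le s\le\theta|\delta|^{-1/2}$, whp

$$|V(G_s)|=\Pr[\mathrm{Po}(\lambda_{s-1})\ge k]\,n+o(n)=\big(\alpha_k+\Theta(1/s)\big)n.\tag{14}$$

Write $g=g(\beta)$. Then $g^3=\beta\sqrt{\log(1/\beta)}$ and $\log(1/g)=\Theta(\log(1/\beta))$. For small $\varepsilon$, the hypothesis gives $g\ge\kappa_2^{1/3}\sqrt{|\delta|}$.

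Take $t=\lceil M_1/g\rceil$, where the constant $M_1$ is so large that the number of anchors in Proposition 1 is at most $b$. For large $\kappa_2$, we have $2t\le\theta|\delta|^{-1/2}$. Proposition 1 and (14) give a solution of value at least $(\alpha_k+\Omega(g))n$.

Next take $T=\lfloor M_2/g\rfloor$, where the constant $0<M_2<M_1$ is so small that $\beta\le\kappa_0/(T^3\sqrt{\log T})$. Proposition 2 and (14) give

$$\mathrm{OPT}(b)\le|V(G_{T+1})|+3n/T\le(\alpha_k+O(g))n.$$

Finally, a small $\varepsilon$ makes both $t$ and $T$ sufficiently large. □

**Corollary 1.** *Fix $k\ge3$ and a sufficiently small $\delta>0$. In $G(n,(c_k-\delta)/n)$, whp both of the following quantities are $\Theta\big(n\delta^{3/2}/\sqrt{\log(1/\delta)}\big)$:*

*(a) the least number of anchors that retain $\alpha_kn$ other vertices;*

*(b) the least number of edges whose addition creates a $k$-core with at least $\alpha_kn$ vertices.*

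*For both problems, a randomized polynomial-time algorithm finds whp a solution within a factor of the optimum that depends only on $k$.*

**Proof of Corollary 1.** Part (a) is immediate from Theorem 1. For (b), take the solution from (a) and add edges until each anchor has $k$ neighbors in $C$. This uses at most $k|A|$ edges. Conversely, suppose $j$ added edges create a $k$-core of size at least $\alpha_kn$. Anchoring their ends shows that $\mathrm{OPT}(2j)\ge\alpha_kn-2j$ in the original graph. Theorem 1(i) then forces $j=\Omega(\beta_*(\delta)n)$. □

For comparison, about $\delta n/2$ edges are needed if they are added at random.

## 7. Conclusion and Future Work

For Erdős–Rényi graphs near the $k$-core threshold, we determined the order of the budget that prevents unraveling and the order of the further engagement that a larger budget buys. Both orders are attained in polynomial time, although the problem is inapproximable in the worst case.

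Our constants are not optimized, and the results concern fixed $k$, $\delta$, and $\beta$ as $n\to\infty$. We do not know whether the critical budget divided by $\beta_*(\delta)n$ converges as $\delta\to0$. Because pairing proceeds in discrete stages, it might oscillate. Other directions are to let $\delta$ shrink with $n$, to treat general degree distributions, and to test Algorithm 1 as a source of starting solutions for the integer program of Kroger et al. (2024).
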